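\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}

\title{Tight Lower Bounds for Non-equivalent Multiple Plays\\ with Any Numbers of Arms and Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic bandit in which $m$ of $N$ arms are placed into non-equivalent slots at each of $T$ steps. For fixed $N$ and $m$, we sharpen the lower bound of Vorobev and Gusev, which can be too small by an arbitrary factor. Our main result lets $N$ and $m$ vary freely with $T$. For finitely many kinds of arms and slots, we determine the optimal regret of every instance up to $o(N\log(mT/N))$, as soon as $mT/N\to\infty$. The answer is a sum of one-arm linear programs in which both the price of a slot and the required confidence change with time.
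\end{abstract}

\section{Introduction}

In a multi-armed bandit with multiple plays, an agent selects $m$ out of $N$ arms at each of $T$ steps and learns from their rewards. For interchangeable slots, the optimal coefficient of $\log T$ in the regret was found in \cite{AVW}, extending \cite{LR}. Vorobev and Gusev \cite{VG} let the reward distribution depend on the slot, as it does in ranking and advertising. Their Theorem~1 states that
\begin{equation}\label{old}
\liminf_{T\to\infty}\frac{\Reg_T}{\log T}\ge\sum_{j\text{ irrelevant}}\ \max_{i\text{ relevant}}\ \min_k\frac{Reg(k,j)}{I_k(a_j,a_i)}.
\end{equation}
Here an arm is relevant if some optimal list contains it, $Reg(k,j)$ is the least regret of a list with arm $j$ in slot $k$, and $I_k$ is the Kullback--Leibler divergence in that slot. They attain this bound when the reward factorizes into an arm effect and an observed slot effect.

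The bound has two limitations. First, it compares an arm only with the relevant arms, although other parameter values may be more confusing. Second, it treats $N$ and $m$ as constants, whereas a catalogue or a workforce may be large compared with the number of steps.

The first limitation is removed, in implicit form, by the general bound of Graves and Lai \cite{GL}, which is attainable under regularity conditions \cite{GL,OSSB}. That bound has been made explicit for the position-based model \cite{LVC}, applied to unknown position bias \cite{KHT}, and studied computationally \cite{CCG}. All these optimality results keep $N$ and $m$ fixed. On the second limitation, we know of two close works. Chan and Hu \cite{CH} show that, for a single play and polynomially many Gaussian arms, $\log T$ becomes $\log(T/N)$. Malloy and Nowak \cite{MN} study identification rather than regret. They show that coordinate-wise sequential tests need about $(\log m)/I$ samples per coordinate to find all of $m$ rare signals, where $I$ is the divergence of noise from signal.

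In Section~\ref{lower}, we first replace (\ref{old}) by a sharp bound written in terms of slot prices (Theorem~\ref{fixed}). We then prove our main result, a lower bound that is uniform in $N$, $m$ and $T$ (Theorem~\ref{main}). Section~\ref{upper} gives a matching algorithm. To our knowledge, the result is new even for equivalent plays. For example, take $m$ Bernoulli arms with mean $b$ and $N-m\ge m$ arms with mean $a<b$. As $mT/N\to\infty$, the optimal regret is
\begin{equation}\label{plateau}
(1+o(1))\,(N-m)\,\frac{b-a}{I(a,b)}\times
\begin{cases}
\log(mT/N), & T\le N,\\
\log m, & N\le T\le mN,\\
\log(T/N), & T\ge mN.
\end{cases}
\end{equation}
To first order, the regret stops growing at $T=N$ and resumes only at $T=mN$.

The uniform results concern instances whose parameters come from a fixed finite set. The algorithm knows the horizon and needs a finite or countable parameter space. Under factorization, or when there are few slots, one strategy is optimal for all instances. In the remaining cases, we prove tightness separately for each instance.

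\section{Problem Formalization}

Fix a parameter space $\bA$ and $d$ kinds of slots. There are $m_k\ge1$ slots of kind $k$. We write $\bar m=(m_1,\ldots,m_d)$ and $m=\sum_k m_k$, and let $k^*$ be a kind with the largest $m_k$. The setting of \cite{VG} is $m_1=\dots=m_d=1$, and that of \cite{AVW} is $d=1$. There are $N\ge m$ arms with unknown values $A=(a_1,\ldots,a_N)\in\bA^N$. At step $t$, the agent plays a list $\pi_t$, which assigns different arms to all the slots. The following condition from \cite{VG} is in force throughout.

\begin{assump}\label{dec}
Decomposition condition: an arm of value $a$ in a slot of kind $k$ yields an observation with density $f(\cdot,k,a)$, which includes a reward with finite mean $\mu_k(a)$. Observations are independent over slots and steps, and the rewards of the slots add up. The divergences $I_k(a,b)$ of $f(\cdot,k,a)$ from $f(\cdot,k,b)$ are finite.
\end{assump}

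For $\bar m'\le\bar m$, let $V(A,\bar m')$ be the best expected reward from filling $m'_k$ slots of each kind $k$ with arms of $A$. Put $V(A)=V(A,\bar m)$. Let $Reg(\pi)$ be $V(A)$ minus the expected reward of $\pi$, and let
$$\Reg_T=\E\sum\nolimits_{t\le T}Reg(\pi_t).$$
Strategies may be randomized and may depend on $N$, $\bar m$ and $T$. We denote by $N_t(k,j)$ the number of plays of arm $j$ in kind $k$ during the first $t$ steps. We write $\langle w,I(a,b)\rangle=\sum_k w_kI_k(a,b)$, use $e_k$ for unit vectors, and let $A+b$ be $A$ with one more arm of value $b$.

\section{Lower Bounds for Regret}\label{lower}

Our bounds are expressed through \emph{prices}. For real $y>0$, let
$$u_k(y)=V\big(A,\bar m-(\lceil y\rceil-1)e_k\big)-V\big(A,\bar m-\lceil y\rceil e_k\big)\quad\text{if }y\le m_k,$$
and $u_k(y)=\infty$ otherwise. This is the reward lost by giving up the $\lceil y\rceil$-th slot of kind $k$. Put $u_k=u_k(1)$, and define the set of \emph{improving} values
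$$B=\{b\in\bA:\ \mu_k(b)>u_k\text{ for some }k\}.$$
For fixed $N$ and $\bar m$, a strategy is \emph{uniformly good} if $\Reg_T=o(T^\alpha)$ for all $\alpha>0$ and all $A$.

\begin{theorem}\label{fixed}
For any uniformly good strategy and any $A\in\bA^N$,
$$\liminf_{T\to\infty}\frac{\Reg_T}{\log T}\ge\Gamma(A):=\sum_{j\ \mathrm{irrelevant}}c(a_j),$$
where
\begin{equation}\label{c}
c(a)=\inf\Big\{\sum\nolimits_k w_k\,(u_k-\mu_k(a))_+:\ w\in\mathbb R_+^d,\ \ \langle w,I(a,b)\rangle\ge1\ \ \forall b\in B\setminus\{a\}\Big\}.
\end{equation}
\end{theorem}

This theorem should be read as an explicit form of the bounds in \cite{BK,GL}. In the position-based model it gives the formula of \cite{LVC}.

It also implies (\ref{old}). We show below that $u_k-\mu_k(a_j)=Reg(k,j)$ for irrelevant $j$. For a relevant $i$ and $\varepsilon>0$, the denseness condition of \cite{VG} supplies a value $b\in B$ with $I_k(a_j,b)\le(1+\varepsilon)I_k(a_j,a_i)$ for all $k$. Keeping this one constraint in (\ref{c}) gives (\ref{old}).

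The gain can be arbitrarily large. Take two slots and $\bA=\mathbb R^2$. Let the value $(a^1,a^2)$ yield $\mathcal N(a^1,\exp a^2)$ in the first slot and $\mathcal N(a^2,\exp a^1)$ in the second. The denseness and decomposition conditions of \cite{VG} hold. For $A=((1,-x),(-x,1),(0,0))$ with $x>0$, both prices equal $1$, and the constraint $b=(2,0)$ gives $\Gamma(A)\ge1/2$. The right-hand side of (\ref{old}) is at most $2e/(1+x^2)$. So, contrary to a remark in \cite{VG}, these two conditions do not make (\ref{old}) tight.

\medskip
We now let $N$ and $\bar m$ vary. From here on, except in the proof of Theorem~\ref{fixed}, we also use the following standing assumption of \cite{VG}.

\begin{assump}\label{ident}
Identifiability condition: $I_k(a,b)>0$ for all $k$ and all $a\ne b$.
\end{assump}

An average arm is played $mT/N$ times, so our large parameter is
$$\Lambda=\log(mT/N).$$
Adapting the definition in \cite{CH}, call a strategy \emph{scalable} if the following holds for every finite $\bA_0\subseteq\bA$ and every $\alpha>0$: once $\Lambda$ is large enough, $\Reg_T\le Ne^{\alpha\Lambda}$ for all $N$, $\bar m$, $T$ and $A\in\bA_0^N$. Scalability passes to subsets of $\bA$. We therefore state the bound for finite $\bA$. In an arbitrary space, it holds with any fixed finite subset containing the values of the arms.

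Let $n_b$ be the number of arms of value $b$, and let $s_b$ be the largest number of them that an optimal list omits. Put $\sigma_b=0$ for $b\in B$ and $\sigma_b=s_b+1$ otherwise. Define the \emph{level}
$$\ell_b(t)=\log\frac{n_b+1}{N/t+\sigma_b}.$$
A \emph{schedule} is a coordinate-wise nondecreasing sequence $0=w(0),w(1),\ldots,w(T)$ in $\mathbb R_+^d$. With $t_*=\lceil N/m_{k^*}\rceil$ and $0\cdot\infty=0$, let
\begin{equation}\label{phi}
\begin{aligned}
\phi(a)=\min_{\text{schedules}}\ &\sum_{t=1}^T\sum_{k}\big(w_k(t)-w_k(t-1)\big)\big(u_k(N/t)-\mu_k(a)\big)_+\\
\text{subject to }\ &\langle w(t),I(a,b)\rangle\ge\ell_b(t)\quad\text{for all }b\ne a\text{ and }t_*\le t\le T.
\end{aligned}
\end{equation}
A strategy that favors one numbering of the arms may find the good ones by luck. We therefore bound $\overline{\Reg}_T$, the regret averaged over all permutations of $A$. It equals $\Reg_T$ for strategies that treat the arms symmetrically.

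\begin{theorem}\label{main}
Let $\bA$ be finite. For any scalable strategy, uniformly in $N$, $\bar m$, $T$ and $A\in\bA^N$,
$$\overline{\Reg}_T\ \ge\ \Phi-o(N\Lambda)\quad\text{as }\Lambda\to\infty,\qquad\text{where }\ \Phi=\sum_{j=1}^N\phi(a_j).$$
For $T\le N$, the same bound holds for every strategy.
\end{theorem}

The program has a simple meaning. If the total regret is of order $N$ up to logarithmic factors, then the loss at step $t$ is about $N/t$. So only about $N/t+\sigma_b$ arms of value $b$ may remain undiscovered, out of the $n_b$ existing ones and a possible extra one. This sets the level. To revisit all the arms within $t$ steps, the agent must give up about $N/t$ slots at once. This sets the price. In particular, exploring one arm per step, which suffices in \cite{AVW,VG}, is too slow while $t$ is much smaller than $N$.

\medskip
We turn to the proofs. Only finitely many values are involved at a time. An increasing affine change of all rewards merely rescales the regret and the differences $u_k(y)-\mu_k(a)$, so we assume that all means lie in $(0,1]$. Then $V$ is the maximum weight of a matching, and we use this to define it for any multiset of arms. The \emph{marginal value} of an arm or a slot is the increase of $V$ when it is added. It lies in $[0,1]$.

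\begin{lemma}\label{assign}
\begin{enumerate}
\item[(a)] The marginal value of an arm does not increase when arms are added or slots are removed. The marginal value of a slot does not increase when slots are added. In particular, $u_k(y)$ is nondecreasing in $y$. Also, if $X\subseteq A$ contains the arms of an optimal list, then $V(X,\bar m')=V(A,\bar m')$ for all $\bar m'\le\bar m$.
\item[(b)] $V(A+b)>V(A)$ if and only if $b\in B$. For such $b$, we have $s_b=0$.
\item[(c)] For finite $\bA$, there is $\gamma\in(0,1]$, depending only on the means, such that every nonzero marginal value of an arm is at least $\gamma$. A list that omits $x$ arms of value $b$ has $Reg(\pi)\ge\gamma(x-s_b)$.
\item[(d)] For any $M\ge1$, $y>0$ and list $\pi$, summing over its (kind, arm) pairs,
$$Reg(\pi)\ge\sum\nolimits_{(k,j)\in\pi}\big(\min\{u_k(y),M\}-\mu_k(a_j)\big)_+-dM(\lceil y\rceil-1).$$
\end{enumerate}
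\end{lemma}

\noindent\textbf{Proof.}
(a) The first two sentences are Shapley's theorem on substitutes and complements in the assignment problem \cite{Sh}. For the last claim, the arms outside $X$ have zero marginal values with slots $\bar m$, hence also with slots $\bar m'$.

(b) The best list with the new arm in kind $k$ earns $\mu_k(b)+V(A)-u_k$. If an optimal list of $A$ omitted an arm of value $b$, then by (a) this reward would be attainable within $A$, so $b\notin B$.

(c) $V$ is the value of a transportation problem whose nodes are the values and the kinds. The gain from one more unit of supply is the weight of a simple augmenting path in this network. There are finitely many such weights, whatever the supplies and demands. Now remove the arms of value $b$ one by one. Removal number $s_b+1$ decreases $V$, and by (a) so does every later one. Each decrease is at least $\gamma$.

(d) Let $x_k$ be the number of slots of kind $k$ whose term in the sum is positive. By (a), the other slots earn at most
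$$V\Big(A,\bar m-\sum\nolimits_k x_ke_k\Big)\le V(A)-\sum\nolimits_k\sum\nolimits_{i\le x_k}u_k(i).$$
It remains to use $u_k(i)\ge u_k(y)$ for $i\ge\lceil y\rceil$ and $u_k(i)\ge0$ for smaller $i$. \qed

\medskip
We also use a standard change of measure \cite{GMS}. Suppose the laws $P$ and $P'$ differ only in the value of arm $j$, which is $a$ and $b$ respectively. Then any event $G$ determined by the first $t$ steps satisfies
\begin{equation}\label{com}
\sum\nolimits_k\E N_t(k,j)\,I_k(a,b)\ge P(G)\log\frac1{P'(G)}-\log2 .
\end{equation}
By the chain rule, this remains true if $j$, the other values and any auxiliary variables are drawn at random in the same way under both laws.

\medskip
\noindent\textbf{Proof of Theorem~\ref{fixed}.}
For irrelevant $j$, Lemma~\ref{assign}(a) gives $u_k-\mu_k(a_j)=Reg(k,j)>0$. Lemma~\ref{assign}(d) with $y=M=1$ gives
$$\Reg_T\ge\sum\nolimits_{j\ \mathrm{irrelevant}}\sum\nolimits_k\E N_T(k,j)\,(u_k-\mu_k(a_j)).$$
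Replacing $a_j$ by $b\in B$ increases $V$, so every optimal list of the new instance contains $j$. Let $G$ be the event that $j$ is played at most $T/2$ times. Uniform goodness gives $P(G)\to1$ and $P'(G)=o(T^{\alpha-1})$ for all $\alpha>0$. Thus the left-hand side of (\ref{com}), with $t=T$, is at least $(1-o(1))\log T$.

If the lower limit in the theorem is finite, take a subsequence attaining it along which all the ratios $\E N_T(k,j)/\log T$ with $j$ irrelevant converge. Their limits are feasible in (\ref{c}), which proves the bound. \qed

\medskip
In the remaining proofs, $S$ is a fixed positive integer, $h=\Lambda/S$, and $\Lambda$ is large compared with $S$. The letter $C$ denotes constants that depend only on the finite model. All $o(\cdot)$ terms refer to $\Lambda\to\infty$ with $S$ fixed, and are uniform in $N$, $\bar m$, $T$ and $A$. Since $n_b\le m+s_b\le m+\sigma_b$, for $t'\ge t\ge N/m$ we have
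\begin{equation}\label{lev}
\ell_b(t)\le\log(2mt/N),\qquad \ell_b(t)\le\ell_b(t')\le\ell_b(t)+\log(t'/t).
\end{equation}
Buying all plays in kind $k^*$ at time $t_*$ shows that $\phi(a)\le C\Lambda$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}.}
We show that the expected numbers of plays form an almost feasible schedule. Let $P$ be the law of the game with a uniformly random numbering of the arms. We may assume $\overline{\Reg}_T\le N\Lambda^2$. Put $t_0=0$ and $t_s=\lceil e^{sh}N/m\rceil$ for $1\le s\le S$, so that $t_1\ge t_*$ and $t_S=T$.

\textbf{Step 1.} Call a value $a$ \emph{costly} if $n_a\ge N/S$ and $u_k(N/t_1)-\mu_k(a)\ge1/S$ for all $k$. Any other value contributes at most $CNh$ to $\Phi$. This is clear if $n_a<N/S$. If some kind $k$ violates the second condition, buy $Ch$ plays of kind $k^*$ at time $t_*$ and $C\Lambda$ plays of kind $k$ at time $t_1$. By (\ref{lev}), this gives $\phi(a)\le Ch$.

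For costly $a$, Lemma~\ref{assign}(d) with $M=2$ and $y=N/t_1\le Ne^{-h}$ shows that
\begin{equation}\label{few}
\#\{\text{arms of value $a$ in }\pi\}\le S\big(Reg(\pi)+2dNe^{-h}\big).
\end{equation}

\textbf{Step 2.} Fix a costly $a$, a value $b\ne a$, and $t=t_s$ with $s\ge1$. Let $J$ be a uniformly random arm of value $a$, and put $z^a_k(t)=\E N_t(k,J)$. We claim that
\begin{equation}\label{info}
\langle z^a(t),I(a,b)\rangle\ge\ell_b(t)-o(\Lambda).
\end{equation}
Let $\tau$ be an independent uniform step in $\{1,\ldots,t\}$. Then $\E Reg(\pi_\tau)\le\Lambda^2N/t\le\Lambda^2Ne^{-h}$. Put $x=N/t+\sigma_b$. By Markov's inequality, (\ref{few}) and Lemma~\ref{assign}(c), the event
$$E_1=\{\pi_\tau\text{ contains at most $n_a/\Lambda$ arms of value $a$ and omits at most $\Lambda^3x$ arms of value }b\}$$
has probability $1-o(1)$.

\emph{Case $x\ge1$.} Put $\ell=\ell_b(t)-5\log\Lambda$. We may assume $\ell>0$, and then $n_b\ge1$. Condition on the set $U$ of arms with value $a$ or $b$, and on the values of all other arms. Let $Q$ be the law under which each arm of $U$ independently has value $b$ with probability $p=n_b/(n_a+n_b)$, and value $a$ otherwise.

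Then $P$ is $Q$ conditioned on exactly $n_b$ arms having value $b$. The number $n_b$ is the mean and the mode of a binomial law with variance at most $n_b$. By Chebyshev's inequality, its probability is at least $3/(20\sqrt{n_b})$. Using (\ref{lev}), we get
$$P(\cdot)\le7n_b\,Q(\cdot)\le14xe^\Lambda Q(\cdot).$$

Let $\lambda_j$ be the log-likelihood ratio of $a$ to $b$ for the observations of arm $j$ before step $\tau$. Let $E_2$ be the event that at least $n_a/\Lambda$ arms of $U$ lie outside $\pi_\tau$ and have $\lambda_j\le\ell$. The likelihood factorizes over the arms. Hence, under $Q$, given $\tau$, the history before $\tau$ and $\pi_\tau$, the values in $U$ are independent. An arm with $\lambda_j\le\ell$ then has value $b$ with probability
$$\frac{p}{p+(1-p)e^{\lambda_j}}\ge pe^{-\ell}.$$
Since $n_ap\ge n_b/S$, on $E_2$ the conditional mean number of omitted arms of value $b$ is at least
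$$n_ape^{-\ell}/\Lambda\ge\Lambda^4x/(2S).$$
On $E_1$, the actual number is less than half of this. By the Chernoff bound,
$$P(E_1\cap E_2)\le14xe^{\Lambda}\exp\big(-\Lambda^4x/(16S)\big)=o(1).$$

On $E_1\setminus E_2$, all but $2n_a/\Lambda$ arms of value $a$ have $\lambda_j>\ell$. Therefore $P(\lambda_J>\ell)=1-o(1)$. Since $\E e^{-\lambda_J}=1$, the negative part of $\lambda_J$ has mean at most $1$. Wald's identity now gives
$$\langle z^a(t),I(a,b)\rangle\ge\E\lambda_J\ge(1-o(1))\ell-1,$$
which proves (\ref{info}).

\emph{Case $x<1$.} Now $b\in B$ and $t>N$. Let $P'$ be the law obtained by changing the value of $J$ to $b$, and let $A'$ be the new multiset of values. By (\ref{few}), an optimal list of $A$ omits an arm of value $a$, so $V(A')>V(A)$. Hence every optimal list of $A'$ contains all its $n_b+1$ arms of value $b$.

Under $P'$, given the values of all arms, $J$ is uniform among these $n_b+1$ arms and independent of the game. By Lemma~\ref{assign}(c) and scalability, for any $\alpha>0$ and large $\Lambda$,
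$$P'(J\notin\pi_\tau)\le\frac{Ne^{\alpha\Lambda}}{\gamma t(n_b+1)}=\gamma^{-1}e^{\alpha\Lambda-\ell_b(t)}.$$
On the other hand, $P(J\notin\pi_\tau)=1-o(1)$. So (\ref{com}) yields (\ref{info}). This case is the only use of scalability, and it does not occur if $T\le N$.

\textbf{Step 3.} Let $M-1$ be the ratio of the largest to the smallest of the numbers $I_k(a,b)$ with $a\ne b$. Apply Lemma~\ref{assign}(d) with $y=N/t_s$ at each step in $(t_{s-1},t_s]$, and sum:
\begin{equation}\label{sum}
\overline{\Reg}_T\ge\sum_{a\ \mathrm{costly}}n_a\sum_{s,k}\big(z_k^a(t_s)-z_k^a(t_{s-1})\big)\big(\min\{u_k(N/t_s),M\}-\mu_k(a)\big)_+-dMSN.
\end{equation}
For costly $a$, form a schedule that buys $z^a(t_s)-z^a(t_{s-1})$ at time $t_s$. Replace each play that has an infinite price by $M-1$ plays of kind $k^*$. This loses no information, and the resulting cost is at most the inner sum in (\ref{sum}). Finally, add $Ch$ plays of kind $k^*$ at time $t_*$.

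By (\ref{lev}), each level is at most $h+2$ before $t_1$ and grows by at most $h$ on $[t_s,t_{s+1})$. So (\ref{info}) shows that the schedule is feasible in (\ref{phi}). Together with Step~1, this gives
$$\overline{\Reg}_T\ge\Phi-CN\Lambda/S-dMSN.$$
Let $\Lambda\to\infty$ and then $S\to\infty$. \qed

\section{Asymptotically Optimal Algorithm}\label{upper}

We now attain the bound of Theorem~\ref{main}. We begin with a case in which (\ref{phi}) has a closed form. It covers equivalent plays and the factorization condition of \cite{VG}.

\begin{assump}\label{fact}
Factorization condition: $\mu_k(a)=p_k\theta(a)$ and $I_k(a,b)=p_kI_0(a,b)$, where $1\ge p_1\ge\dots\ge p_d>0$.
\end{assump}

Let $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$ be the sorted numbers $\theta(a_j)$, and put $p_{d+1}=0$. An optimal list is obtained by sorting, so for $y\le m_k$,
$$u_k(y)=\sum\nolimits_{l\ge k}(p_l-p_{l+1})\,\theta_{(m_1+\dots+m_l-\lceil y\rceil+1)}.$$
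Thus $u_k(y)/p_k$ is a weighted average, and decreasing $k$ adds terms at least as large as the others. Its minimum $\psi(y)$ over $k$ is therefore attained at $\kappa(y)$, the last kind with $m_k\ge y$. Since $\psi(N/t)$ is nonincreasing in $t$, it is optimal to buy information in kind $\kappa(N/t)$, as late as possible. This gives
\begin{equation}\label{closed}
\phi(a)=\sum_{t=t_*}^T\big(\psi(N/t)-\theta(a)\big)_+\big(g_a(t)-g_a(t-1)\big),\qquad g_a(t)=\max_{b\ne a}\frac{\ell_b(t)_+}{I_0(a,b)},
\end{equation}
with $g_a(t_*-1):=0$.

\medskip
We return to a general finite $\bA$. The difficulty is that the levels depend on the exact numbers of rare good arms, while misclassified poor arms may far outnumber them. The algorithm therefore does not estimate $\ell_b$. It keeps a certified level $v_b$ for each value $b$, and raises it when an estimate of the accumulated loss from undiscovered arms of that value reaches $N$.

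Choose $\beta>0$ such that $\int\sqrt{f(x,k,a)f(x,k,b)}\,dx\le e^{-2\beta}$ for all $k$ and $a\ne b$. Put
$$K=\max\Big\{3/\beta,\ 7\big/\min_{k,\,a\ne b}I_k(a,b)\Big\},\qquad r_0=\lceil Kh\rceil,\qquad r_1=\lceil K\Lambda\rceil.$$
An arm is \emph{young} while it has fewer than $r_1$ plays. Each arm carries a \emph{label} $\hat a_j\in\bA$. A hat marks a quantity computed from the labels $\hat A$ in place of $A$. Let $L_j(a)$ be the log-likelihood of value $a$ for the observations of arm $j$ so far.

\medskip
\noindent\textbf{Algorithm 1.} Cover the arms by $\lceil N/m\rceil$ lists, play each list $r_0$ times, and label every arm by maximum likelihood. Give each $b\in\bA$ the level $v_b=h$ and a counter equal to $0$. Set a clock $\Delta=0$. Then repeat the following \emph{round} of two steps.
\begin{enumerate}
\item Relabel by maximum likelihood the arms that are not young. Let $\pi$ be an optimal list for $\hat A$. Increase $\Delta$ by $1$.
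\item Let $\rho=\max_{b\in\hat B}(\hat n_b+1)e^{-v_b}$, and add $\rho$ to the counter of one maximizer $b$. If $\hat B$ is empty, put $\rho=0$.
\item If that counter has reached $N$ (an \emph{alarm}), drop any running sweep. Start a sweep against $b$ with scale $t=\lceil\Delta e^{-h/2}\rceil$, and reset the clock and all counters to $0$.
\item Play $\pi$. Then play the list prescribed by the running sweep, or $\pi$ again if there is none.
\item If this completes a sweep against some $b$, increase $v_b$ by $h$, and reset the clock and all counters.
\end{enumerate}

A \emph{sweep} against $b$ with scale $t$ splits the arms into at most $t$ batches of size at most $y=\lceil N/t\rceil$. It gives a \emph{target} $w_j\in\mathbb R^d_+$ to each young arm with $\hat a_j\ne b$.

A \emph{pass} in kind $k$ spends $r_1$ rounds on each batch. In such a round, let $Y$ be the set of young pending arms of the batch that are outside $\pi$. The second list of the round puts $Y$ into slots of kind $k$, and fills the other slots from the arms of $\pi$, optimally for the labels. We call the plays of $Y$ \emph{paid}. The sweep has three parts.
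\begin{itemize}
\item It makes a pass in each kind $k$ with $m_k\ge y$. Here arm $j$ is pending while it has fewer than $w_{j,k}$ plays in kind $k$.
\item It tests each young arm with $\hat a_j\ne b$. The arm fails if $L_j(\hat a_j)-L_j(b)<v_b+2h$.
\item It makes a pass in kind $k^*$, in which the failed arms are pending.
\end{itemize}
A young pending arm is played in every round of its batch. So an arm that is tested has met its target, and a failed arm is no longer young when the sweep is completed.

We consider three rules for the targets.
\begin{itemize}
\item \emph{Hint rule.} Given an instance $A^\circ$, let $w^a(\cdot)$ be an optimal schedule in (\ref{phi}) for $A^\circ$. Put $w_j=w^{\hat a_j}(t)+Kh\,e_{k^*}$.
\item \emph{Factorized rule} (under Assumption~\ref{fact}). Take the current numbers of plays of arm $j$. Increase coordinate $\kappa(N/t)$ by the least amount that makes $\langle w_j,I(\hat a_j,b)\rangle\ge v_b+3h$.
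\item \emph{Plug-in rule.} If $t<N$, put $w_j=Kh\,e_{k^*}$. Otherwise, take the price vector $(\hat u_1,\ldots,\hat u_d)$ that was most frequent in the $\Delta$ rounds leading to the alarm. Let $\hat w^a$ solve (\ref{c}) for these prices and the set $B$ they define. Put $w_j=\Lambda\hat w^{\hat a_j}+Kh\,e_{k^*}$.
\end{itemize}

\begin{theorem}\label{alg}
Let $\bA$ be finite. There is a constant $C$ such that the following holds for every $S$ and all $N$, $\bar m$, $T$ with $\Lambda\ge\Lambda_0(S)$. With any of the three rules and any hint, Algorithm~1 has $\Reg_T\le CN\Lambda$ for all $A\in\bA^N$. Moreover,
$$\Reg_T\le\Phi+CN\Lambda/S$$
\begin{enumerate}
\item[(i)] with the hint rule, for every permutation $A$ of $A^\circ$;
\item[(ii)] with the factorized rule, for all $A$;
\item[(iii)] with the plug-in rule, for all $A$, provided that $\log m\le\Lambda/S$.
\end{enumerate}
\end{theorem}

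Letting $S$ grow slowly with $\Lambda$ gives scalable strategies with regret at most $\Phi+o(N\Lambda)$. By (i), the bound of Theorem~\ref{main} cannot be improved at any instance. By (ii) and (iii), one strategy attains it at all instances under factorization, and also when $\log m=o(\Lambda)$.

\medskip
\noindent\textbf{Proof.}
To a paid play of arm $j$ in kind $k$, in a sweep with scale $t$, assign the \emph{charge} $(u_k(N/t)-\mu_k(a_j))_+$. We prove three statements.
\begin{itemize}
\item \emph{Step A.} The sweeps are well defined, and every charge is at most $1$. The regret exceeds the expected total charge by at most $CNh$.
\item \emph{Step B.} On an event $G$ of probability $1-o(1)$, every alarm satisfies $v_b\le\ell_b(t)+h$.
\item \emph{Step C.} In cases (i)--(iii), the total charge of each arm $j$ is at most $\phi(a_j)+Ch$ with probability $1-o(1)$.
\end{itemize}
An arm has at most $r_1\le C\Lambda$ paid plays. So Step~A gives the first bound of the theorem, and Steps~A and~C give the second. \qed

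\medskip
\noindent\textbf{Proof of Step A.}
\emph{The number of sweeps.} By Lemma~\ref{assign}(b), all arms with a label in $\hat B$ lie in $\pi$. Hence a round adds at most $2me^{-v_b}$ to the counter of $b$. The levels do not change between resets, so every alarm has
$$e^{h}\le e^{v_b}\le2m\Delta/N\le2e^\Lambda.$$
Since $v_b$ is a multiple of $h>1$, we get $v_b\le\Lambda$ at alarms. Thus the levels stay in $\{h,2h,\ldots,(S+1)h\}$, and at most $|\bA|S$ sweeps are completed. We also get $t_*\le t\le T$, so $y\le m_{k^*}$. Each rule therefore asks for new plays only in kinds with $m_k\ge y$; for the hint rule, this is because an optimal schedule has finite cost. The prices of these kinds are at most $1$.

A sweep lasts at most $(d+1)r_1t\le\Delta e^{-h/3}$ rounds. If an alarm interrupts it, the clock value of that alarm is therefore smaller by a factor of at least $e^{h/3}$. Clock values at alarms lie in $[N/m,T]$, so at most $3S$ consecutive sweeps are interrupted. There are thus at most $CS^2$ resets. Between two resets, the counters gain at most $|\bA|N+2m$ in total. Hence, always,
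\begin{equation}\label{budget}
\sum\nolimits_{\text{rounds}}\rho\le CS^2N.
\end{equation}

\emph{Wrong labels.} Draw in advance an independent sequence of observations for each pair of an arm and a kind. For $r\in\mathbb Z_+^d$, let $L_j(r,a)$ be the log-likelihood of the first $r_k$ observations of arm $j$ in each kind $k$, and write $|r|=\sum_kr_k$. Let $\eta_j$ be the largest $|r|$ for which $a_j$ is not the unique maximizer of $L_j(r,\cdot)$. Markov's inequality for the square root of the likelihood ratio and a union bound give
$$P(\eta_j\ge i)\le\sum\nolimits_{i'\ge i}|\bA|(i'+1)^de^{-2\beta i'}\le Ce^{-\beta i}.$$

Call arm $j$ \emph{$h$-bad} if $\eta_j\ge r_0$. For $v\in\{2h,\ldots,(S+1)h\}$, call it \emph{$v$-bad} if $\eta_j\ge r_1$, or if $L_j(r,a)-L_j(r,a_j)\ge v+h$ for some $a$ and some $|r|<r_1$. These events have probabilities at most $Ce^{-3h}$ and $Ce^{-3\Lambda}+|\bA|r_1^de^{-v-h}$ respectively. So, for every level $v$, an arm is $v$-bad with probability at most $e^{-v}$, independently of the other arms. By construction, an arm of value $b$ that has a wrong label in some round is $v_b$-bad for the current $v_b$.

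Let $X_b(v)$ be the number of $v$-bad arms of value $b$, and put
$$Z=\sum_{b,v}\frac{e^vX_b(v)}{n_b-X_b(v)+1}.$$
A binomial variable $X$ with parameters $n$ and $p$ satisfies $\E[X/(n-X+1)]\le p/(1-p)$. We borrow this device from false discovery rate control \cite{STS}. It gives $\E Z\le CS$.

In a given round, let $x_b$ be the number of wrongly labelled arms of true value $b$, and let $\xi=\sum_{b\in\hat B}x_b$. Since $x_b\le X_b(v_b)$ and $\hat n_b\ge n_b-X_b(v_b)$, we have
\begin{equation}\label{xi}
\xi\le Z\rho.
\end{equation}
Let $F$ be the number of wrongly labelled arms in $\pi$. Arm $j$ counts in $F$ only if $\eta_j\ge r_0$ and it has at most $\max\{r_1,\eta_j\}$ plays. It is played in each such round. Therefore
\begin{equation}\label{F}
\E\sum\nolimits_{\text{rounds}}F\le\sum\nolimits_j\E\big[(r_1+\eta_j)\mathbf 1\{\eta_j\ge r_0\}\big]=o(N).
\end{equation}

\emph{The regret of a round.} As a multiset, $A$ is contained in $\hat A$ with $x_b$ arms of each value $b$ added. Values outside $\hat B$ have zero marginal value at $\hat A$. So Lemma~\ref{assign}(a) gives
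$$V(A,\bar m')\le V(\hat A,\bar m')+\xi\quad\text{for all }\bar m'\le\bar m.$$
Consider a list with paid set $Y$ in kind $k$; the list $\pi$ is the case $Y=\emptyset$. Put $\bar m'=\bar m-|Y|e_k$. By Lemma~\ref{assign}(a), the slots outside $Y$ earn at least
$$V(\hat A,\bar m')-F\ge V(A,\bar m')-\xi-F\ge V(A)-|Y|\,u_k(y)-\xi-F.$$
Hence the regret of the list is at most $\xi+F$ plus the charges of $Y$. By (\ref{budget})--(\ref{F}), the terms $\xi+F$ contribute at most $CS^3N$ in expectation, which is at most $Nh$ for large $\Lambda$. The initial lists cost at most $2Nr_0\le CNh$. \qed

\medskip
\noindent\textbf{Proof of Step B.}
Let $G=\{Z\le\Lambda,\ \sum_{\text{rounds}}F\le N\}$. By Step~A, $P(G)=1-o(1)$. We first show that, in every round,
\begin{equation}\label{surplus}
b\in\hat B\quad\Longrightarrow\quad\xi\ge\gamma\sigma_b.
\end{equation}
We may assume $b\notin B$ and $x_b<\sigma_b=s_b+1$. Let $A^-$ be $A$ without the $\xi$ wrongly labelled arms whose values lie in $\hat B$. Then $A^-$ is contained in a multiset obtained from $\hat A$ by adding values outside $\hat B$. On that multiset $V$ equals $V(\hat A)$, and adding $b$ increases it. By Lemma~\ref{assign}(a) and~(c), the marginal value of $b$ is at least $\gamma$ at every sub-multiset of $A^-$.

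Now remove $\sigma_b-x_b$ arms of value $b$ from $A^-+b$. Initially $V$ is at most $V(A+b)=V(A)$, and it drops by at least $\gamma(\sigma_b-x_b)$. What remains is $A$ without $s_b$ arms of value $b$ and without $\xi-x_b$ other arms, so $V$ is still at least $V(A)-(\xi-x_b)$. Thus $\gamma(\sigma_b-x_b)\le\xi-x_b$. Since $\gamma\le1$, this proves (\ref{surplus}).

Consider an alarm for $b$ on $G$, and the rounds that increased the counter of $b$ since the last reset. In each of them, all arms labelled $b$ lie in $\pi$, so $\hat n_b\le n_b+F$. The rounds with $F>n_b+1$ add at most $2e^{-h}\sum F\le N/2$ in total. Hence one of the other rounds has
$$N/(2\Delta)\le\rho\le2(n_b+1)e^{-v_b}.$$
In that round, (\ref{xi}) and (\ref{surplus}) also give $\rho\ge\gamma\sigma_b/\Lambda$. Therefore
$$2(n_b+1)e^{-v_b}\ge\frac{\gamma}{2\Lambda}\Big(\frac N\Delta+\sigma_b\Big).$$
This means $v_b\le\ell_b(\Delta)+\log(4\Lambda/\gamma)$. By (\ref{lev}), $\ell_b(\Delta)\le\ell_b(t)+h/2$, and the claim follows. \qed

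\medskip
\noindent\textbf{Proof of Step C.}
Fix an arm $j$ of value $a$. Call it \emph{typical} if $\eta_j<r_0$ and
$$L_j(r,a)-L_j(r,b)\ge\langle r,I(a,b)\rangle-h\quad\text{for all $b$ and all }|r|\le r_1.$$
Since $r_1/h$ is bounded, the strong law of large numbers shows that this has probability $1-o(1)$. Suppose that $j$ is typical and $G$ holds. Then the label of $j$ is always $a$, and $j$ does not fail in any sweep whose target satisfies
\begin{equation}\label{enough}
\langle w_j,I(a,b)\rangle\ge v_b+3h.
\end{equation}
It remains to check (\ref{enough}) and to bound the charges for meeting the targets. The term $Kh\,e_{k^*}$ contributes at least $7h$ to the left-hand side of (\ref{enough}).

(i) Feasibility of $w^a$ and Step~B give (\ref{enough}). Suppose the $i$-th play of $j$ in kind $k$ is paid, in a sweep with scale $t$. Then $w_k^a(t)>i-1-Kh$. If $i\ge Kh+2$, the schedule has bought the interval $[i-2-Kh,\,i-1-Kh]$ of plays of kind $k$ by time $t$. Prices are nonincreasing in time, so it has paid at least our charge for this interval. These intervals do not overlap for different $i$. The total charge is therefore at most $\phi(a)+d(Kh+2)$.

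(ii) Here (\ref{enough}) holds by definition. Let $q$ be the sum of the numbers $p_k$ over the earlier paid plays of $j$. By Step~B, a further play is paid, in a sweep with scale $t$, only if
$$q<(v_b+3h)/I_0(a,b)\le g_a(t)+Ch.$$
It increases $q$ by $p_{\kappa(N/t)}\le1$, at the unit price $(\psi(N/t)-\theta(a))_+$. Shift this increment down by $Ch+1$. If it stays nonnegative, it becomes an interval that the schedule (\ref{closed}) has bought by time $t$, at no lower price. These intervals do not overlap, and only $O(h)$ paid plays are left unmatched. So the total charge is at most $\phi(a)+Ch$.

(iii) If $t<N$ or $b\notin B$, then $\ell_b(t)\le\log(2m)\le2h$. Step~B gives $v_b\le3h$, and (\ref{enough}) holds.

If $t\ge N$, then $\Delta\ge Ne^{h/2}/2$. On $G$, at most $N+CS^2\Lambda N<\Delta/2$ rounds have $\xi+F>0$. In every other round, $\pi$ is correctly labelled and optimal for $A$, so $\hat u_k=u_k$ for all $k$ by Lemma~\ref{assign}(a). The rule therefore uses the true prices, and with a fixed choice among solutions, always the same $\hat w^a$. For $b\in B$, inequality (\ref{enough}) now follows from $v_b\le\Lambda$.

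The total charge is at most $\Lambda c(a)+Ch$. The constraints of (\ref{phi}) at time $T$, together with $u_k(y)\ge u_k$, give $\phi(a)\ge c(a)\log(T/N)$. Since $\Lambda\le\log(T/N)+h$ and $c(a)\le C$, the total charge is at most $\phi(a)+Ch$. \qed

\medskip
Finally, we pass to countable spaces, which may satisfy the denseness condition of \cite{VG}.

\begin{corollary}
(a) If $\bA$ is countable, one strategy has $\Reg_T/\log T\to\Gamma(A)$ for every fixed $N$, $\bar m$ and $A$.

(b) For equivalent plays and Bernoulli arms with rational means in $(0,1)$, expression (\ref{plateau}) is a lower bound on $\overline{\Reg}_T$ for every scalable strategy. One scalable strategy attains it for all $a<b$.
\end{corollary}

\noindent\textbf{Proof.}
Let $\bA_i$ consist of the first $i$ values, and let $C_i$ be the constant of Theorem~\ref{alg} for $\bA_i$. Run Algorithm~1 on $\bA_i$ with $S=i\lceil C_i\rceil$. Let $i$ tend to infinity with $\Lambda$, slowly enough that Theorem~\ref{alg} applies and $S\le\sqrt\Lambda$. Every finite set of values eventually lies in $\bA_i$, so the strategy is scalable. In cases (i)--(iii), its regret is at most $\Phi+N\Lambda/i$, with $\Phi$ computed for $\bA_i$.

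(a) Use the plug-in rule. We have
$$\ell_b(t)\le\log(n_b+1)+\mathbf 1\{b\in B\}\,(\log(t/N))_+ .$$
The first term vanishes unless $b$ occurs in $A$, so a bounded number of plays at time $t_*$ covers it. Buy the remaining plays at time $N$, at the prices $u_k$. A relevant arm $j$ has $u_k\le\mu_k(a_j)$ for some $k$, so it pays nothing for them. Hence $\Phi\le\Gamma(A)\log T+O(1)$, uniformly in $i$. Theorem~\ref{fixed} gives the matching lower bound.

(b) Here $u_1(y)=b$ for all $y\le m$, and $\sigma_b=1$. Hence $\ell_b(T)=\log\frac{m+1}{N/T+1}$, and $\ell_{b'}(T)=\log(T/N)$ for $b'>b$. The values below $b$ other than $a$ have negative levels. By (\ref{closed}), $\Phi=(N-m)(b-a)g_a(T)$. The last factor of (\ref{plateau}) equals $\max\{\ell_b(T),\log(T/N)\}+O(1)$ and is at least $\Lambda/2$.

For the lower bound, apply Theorem~\ref{main} to $\{a,b,b'\}$ and let $b'\downarrow b$. For the upper bound, use the factorized rule and the inequality $I(a,b')\ge I(a,b)$ for $b'>b$. \qed

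\section{Conclusion}

Under the decomposition and identifiability conditions, the optimal regret of non-equivalent multiple plays splits into one linear program per arm, and the arms interact only through prices and levels. For fixed $N$ and $m$, this replaces the bound of \cite{VG} by a sharp one. For growing $N$ and $m$, it shows effects that a coefficient of $\log T$ cannot describe: early exploration is more expensive, the required confidence depends on the number of good arms, and the regret can have a plateau. We leave open whether the hint can be removed when there are many slots and no factorization. It also remains to treat unknown horizons, uncountable spaces in the upper bound, and gaps that shrink with $N$.

\end{document}
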